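# Query-Aware Flow Diffusion without a Relevant Seed: Optimal Retrieval Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based retrieval seeks a connected set of relevant nodes, given noisy embeddings of the nodes and of a query. Zhou et al. (2026) showed that query-aware flow diffusion recovers this set from a relevant seed when the squared signal-to-noise ratio is $\omega(d\log n)$, for $n$ nodes in dimension $d$. We remove the seed assumption and determine the signal that the problem requires. For $r$ relevant nodes, maximum degree $D$, and identically distributed sub-Gaussian noise, the same diffusion with a new seed rule succeeds at a squared ratio of order
$$\min\{d,\log n\}+\Lambda+\sqrt{d\Lambda},\qquad \Lambda=\frac{\log n}{r}+\log(rD),$$
and it ranks every relevant node above every other node. This order is optimal on each connected graph without long chains of degree-two nodes. For Gaussian noise and $r\log(rD)=o(\log n)$, we find the sharp thresholds $2\log n/r$, $4\log n$, and $\sqrt{12d\log n/r}$ in three ranges of the dimension. All three are attained in polynomial time.

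## 1 Introduction

Graph-based Retrieval-Augmented Generation (RAG) answers a query from a small subgraph of a knowledge graph. The QAFD-RAG method of Zhou et al. (2026) selects the nodes most similar to the query as seeds. It then spreads mass from them by flow diffusion (Fountoulakis et al., 2020), using edge weights that depend on the query. Their recovery theorem (Theorem 7) states that the diffusion covers the relevant set with bounded leakage. It extends a query-free theorem of Yang and Fountoulakis (2023).

Both analyses place the source mass inside the relevant set, and both restrict the effective dimension of the noise to $O(\log n)$. Both also need a squared signal-to-noise ratio much larger than $\log n$. At the level assumed by Zhou et al., sorting the nodes by distance to the query already finds the relevant set, so the theorem shows no statistical benefit from the graph. This leads to the following question.

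> **Q:** *Given only a graph and noisy embeddings, how much signal is necessary and sufficient to retrieve the relevant subgraph?*

Our contributions are as follows.

**C1. Recovery without a Relevant Seed.** We read nodes in order of similarity until $k$ of them are connected, and we diffuse from those nodes. Theorem 3 gives complete recovery, bounded leakage, and exact ranking in every dimension. For bounded $d$ and polylogarithmic $D$ and $r\ge\log n$, the required squared ratio falls from $\omega(\log n)$ to $O(\log\log n)$.

**C2. A Lower Bound for Each Graph.** Theorem 6 applies to every estimator on a given connected graph. It matches Theorem 3 unless the graph has long chains of degree-two nodes (Corollary 7).

**C3. Sharp Thresholds.** Theorem 8 gives exact constants in three ranges of $d$. In the middle range, the noise in the query alone sets the threshold.

**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes and maximum degree $D$. A node set $S$ is *connected* if it induces a connected subgraph, and $\partial S$ is its set of outside neighbors. Let $N_k$ be the number of connected $k$-sets. Each such set is the range of a walk with $2(k-1)$ steps, so $N_k\le\min\{n^k,nD^{2k}\}$. We write $T(S)=\sum_{v\in S}T_v$. The symbols $C,C_0,C_1$ denote sufficiently large absolute constants, and "w.h.p." means with probability $1-o(1)$, uniformly over instances.

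## 2 Methodology

### 2.1 Framework Overview

The input is $\mathcal G$, node embeddings $e_v\in\mathbb R^d$, and a query embedding $e_q$. Put $y_v=\|e_v-e_q\|^2$. Retrieval consists of seed selection followed by diffusion, and we change only the first step. Several subqueries can be handled separately, with a union bound.

### 2.2 Connected Seeds and Query-Aware Flow Diffusion

An irrelevant node may resemble the query by chance. It is much less likely that $k$ connected nodes all do. The rule below adapts the percolation tests of Patil and Taillie (2003) and Arias-Castro and Grimmett (2013).

> **Algorithm 1: Connected Seed Selection** (parameter $k$)
> 1. Insert the nodes in increasing order of $y_v$, maintaining the components that they induce.
> 2. Return the first component $\mathcal S$ with at least $k$ nodes.

For $k=1$ this returns the node most similar to the query. With union–find, it runs in time $O(nd+(n+|\mathcal E|)\log n)$.

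**Diffusion.** We use the product weights of Zhou et al. with the Gaussian kernel. The two query factors share a bandwidth, which makes the weights symmetric:
$$\bar w_{uv}=\exp\big(-\gamma_1\|e_u-e_v\|^2-\gamma_2(y_u+y_v)\big),\qquad \gamma_1,\gamma_2\ge0,\qquad\Gamma:=\gamma_1+\gamma_2 .$$
Let $\mathbf L$ be the weighted Laplacian, $T>0$ the sink capacities, and $\Delta\ge0$ a source vector supported on $\mathcal S$. The diffusion solves
$$\min_{x\ge0}\ \tfrac12x^\top\mathbf Lx+x^\top(T-\Delta).\tag{1}$$
A minimizer exists when $\|\Delta\|_1$ is less than the capacity of the component of $\mathcal G$ containing $\mathcal S$.

**Calibrated Seeds.** For one of the sharp constants we use a second rule, stated for unit noise variance. Let $\bar e_S$ be the average of $e_v$ over $S$. Put $\lambda=\log n/r$ and $\eta=\big((\lambda+\sqrt{d\lambda})\log n\big)^{1/2}$.

> **Algorithm 2: Calibrated Seed Selection** (parameters $r,\epsilon$)
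> 1. Delete the edges with $\|e_u-e_v\|^2>2d+\log n$. The *candidates* are the components $S$ with $|S|=r$ and $\frac1r\sum_{v\in S}\|e_v-\bar e_S\|^2\le d+\eta$.
> 2. Discard each candidate $S$ such that $\|\bar e_S-\bar e_{S'}\|^2<4(1+\epsilon/2)\log n$ for another candidate $S'$.
> 3. Compute offsets $\theta_S$ from the remaining averages by the procedure of Lemma 13.
> 4. Return a remaining candidate, if there is one, that minimizes $\|\bar e_S-e_q\|^2+\theta_S$.

## 3 Statistical Guarantees

**Definition 1.** The relevant set $\mathcal R\subsetneq\mathcal V$ is connected and has $r$ nodes. For $a\in\mathcal V\cup\{q\}$ we observe $e_a=\mu_a+z_a$, where the means are unknown and $\mu_u=\mu_q$ for $u\in\mathcal R$. All coordinates $z_{a\ell}$ are independent and centered, with $\mathbb P(|z_{a\ell}|\ge t)\le2e^{-t^2/(2\sigma_\ell^2)}$.

This is the model of Zhou et al. after conditioning on their random graph. Their alternative hypothesis on the internal edge probability serves to make $\mathcal R$ connected, so both of their cases are covered. Define
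$$\hat\mu=\min_{v\notin\mathcal R}\|\mu_v-\mu_q\|,\quad \hat\sigma=\max_\ell\sigma_\ell,\quad d_*=\sum_\ell\frac{\sigma_\ell^2}{\hat\sigma^2}\le d,\quad \psi(t)=t+\sqrt{d_*t},\quad \bar r=|\mathcal R\cup\partial\mathcal R|.$$
Let $\nu=\max_{a,a'}\big|\mathbb E\|z_a\|^2-\mathbb E\|z_{a'}\|^2\big|$. Then $\nu=0$ for identically distributed noise vectors, and $\nu\le4\hat\sigma^2d_*$ in general. Fix $\delta\in(0,1/2]$.

**Lemma 2 (Diffusion from Relevant Seeds).** *Suppose $\hat\mu^2\ge C[\nu+\hat\sigma^2\psi(\log(\bar r/\delta))]$. With probability at least $1-\delta/2$, the following holds for all $T>0$, all $\beta>0$, and all $\Delta\ge 0$ supported in $\mathcal R$ with total mass $A=(1+\beta)T(\mathcal R)$. If $\Gamma\hat\mu^2\ge4\log(\bar r^3(1+1/\beta))$, then every minimizer $x^*$ of (1) satisfies*
$$\mathcal R\subseteq\operatorname{supp}(x^*),\qquad T(\operatorname{supp}(x^*)\setminus\mathcal R)\le\beta\,T(\mathcal R).\tag{2}$$
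*If also $\Gamma\hat\mu^2\ge4\log(\bar r^3A/\min_vT_v)$, then*
$$\min_{u\in\mathcal R}x_u^*>\max_{v\notin\mathcal R}x^*_v.\tag{3}$$

**Theorem 3 (Recovery without a Relevant Seed).** *Let $1\le k\le r$ and suppose*
$$\hat\mu^2\ge C\Big[\nu+\hat\sigma^2\min\{d_*,\log n\}+\hat\sigma^2\psi\Big(\frac{\log N_k}{k}+\log\frac{\bar r}{\delta}\Big)\Big].\tag{4}$$
*With probability at least $1-\delta$, Algorithm 1 returns a set $\mathcal S\subseteq\mathcal R$, and the conclusions of Lemma 2 hold for diffusion from $\mathcal S$.*

For $\delta=1/n$ and any $k$, the right side of (4) is $O(\hat\sigma^2(d_*+\log n))$. Zhou et al. assume $d_*=O(\log n)$ and $\hat\mu^2/\hat\sigma^2=\omega(d\log n)$, which imply (4). Their edge-separation proof uses $\gamma_2\hat\mu^2=\omega(\log n)$, which implies our bandwidth condition for (2) when $\beta$ is fixed. Theorem 3 therefore contains their recovery theorem. It also drops their upper bound on the bandwidths and adds the ranking (3).

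For $\min\{r/2,\log n\}\le k\le r$ and fixed $\delta$, the argument of $\psi$ in (4) is $O(\Lambda)$, where
$$\Lambda=\frac{\log n}{r}+\log(rD).$$
Selecting the top $N$ nodes by similarity cannot achieve this gain.

**Proposition 4.** *Let the noise be $N(0,I_d)$, let $rN=n^{o(1)}$, and fix $\epsilon\in(0,1)$. Suppose all irrelevant nodes share one mean and $\hat\mu^2=2(1-\epsilon)\log n$. Then w.h.p. none of the $N$ nodes closest to the query is relevant.*

When the noise level is known, no information about the size of $\mathcal R$ is needed. With $C_0$ as in (5) below, put $\tau_j=2\mathbb E\|z_q\|^2+C_0\hat\sigma^2\psi(\log(16j/\delta))$. Call $S$ *admissible* if it is a component of $\{v:y_v\le\tau_{|S|}\}$ and at least half of its nodes have $y_v\le\tau_1$. Every admissible set appears as a component when Step 1 of Algorithm 1 is run to the end.

**Proposition 5.** *Suppose $\nu=0$ and $\hat\mu^2\ge C\hat\sigma^2[\min\{d_*,\log n\}+\psi(\Lambda+\log(1/\delta))]$. With probability at least $1-\delta$, $\mathcal R$ is the unique largest admissible set.*

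**Lower Bounds.** For the rest of this section the noise is $N(0,I_d)$, so $\hat\sigma=1$, $d_*=d$, and $\nu=0$. An *instance at separation $\mu$* is a connected $r$-set together with means such that $\hat\mu\ge\mu$. Estimators may be randomized and may know $\mathcal G$, $r$, and $\mu$.

An output $\hat{\mathcal R}$ is a *$\beta$-success* if $\mathcal R\subseteq\hat{\mathcal R}$ and $|\hat{\mathcal R}|\le(1+\beta)r$. This is (2) with unit capacities, and $\beta=0$ is exact recovery. For $r\ge2$ define
$$b=\max\{|\partial S|:S\text{ connected},\ |S|=r-1\},\qquad H=\max\Big\{\frac{\log N_r}{r},\ \log b\Big\}.$$

**Theorem 6.** *Let $\mathcal G$ be connected, with $2\le r\le n/2$ and $H\ge C$. Let $0\le\beta\le\min\{1,b/(32r)\}$ and*
$$\mu^2\le\tfrac1{40}\big[\min\{d,\log(n/r)\}+\psi(H)\big].$$
*Every estimator has $\beta$-success probability at most $1/4$ on some instance at separation $\mu$.*

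Let $\mu_{\rm opt}$ be the infimum of the separations at which some estimator recovers $\mathcal R$ exactly, with probability at least $1/2$ on every instance.

**Corollary 7.** *Fix $\ell\ge1$. Let $\mathcal G$ be connected and contain no path of $\ell$ nodes that all have degree two. For large $n$, all $2\le r\le n/2$, and all $d$,*
$$\mu_{\rm opt}^2=\Theta\big(\min\{d,\log n\}+\Lambda+\sqrt{d\Lambda}\big),$$
*with constants depending only on $\ell$.*

The three terms have different causes. The term $\Lambda$ is the cost of locating the set and fixing its boundary. The term $\sqrt{d\Lambda}$ arises because the irrelevant means lie in unknown directions. The term $\min\{d,\log n\}$ is the cost of the query noise, which all nodes share and which therefore does not average out.

**Theorem 8 (Sharp Thresholds).** *Consider connected graphs with $n\to\infty$ and $r\log(rD)=o(\log n)$. Put*
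$$\mu_*^2=\begin{cases}2\log n/r&\text{(i) if } d=o(\log n/r),\\ 4\log n&\text{(ii) if } d=\omega(\log n)\text{ and }d=o(r\log n),\\ \sqrt{12\,d\log n/r}&\text{(iii) if } d=\omega(r\log n).\end{cases}$$
*Fix $\epsilon\in(0,1)$ and $\beta\ge0$.*

*(a) If $\mu^2\ge(1+\epsilon)\mu_*^2$, the seed set equals $\mathcal R$ w.h.p. Here we use Algorithm 1 with $k=r$ in cases (i) and (iii), and Algorithm 2 in case (ii).*

*(b) If $\mu^2\le(1-\epsilon)\mu_*^2$, the worst-case $\beta$-success probability of every estimator tends to zero.*

In each case $\psi(\log\bar r)=o(\mu_*^2)$, so Lemma 2 gives (2) and (3) down to the threshold.

## 4 Conclusion, Limitations, and Future Work

We determined the signal needed to retrieve a connected set from a noisy query and showed that flow diffusion from connected seeds attains it. Much of the gain comes from seed selection. When $k=r$, the seed set is already $\mathcal R$; when $k<r$, diffusion completes it.

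Several questions remain open. On graphs with long degree-two chains, our bounds can differ by an additive $\log r$ inside $\psi$. Between the ranges of Theorem 8 we do not know the constant. Our lower bounds are worst-case over connected sets, and knowing that $\mathcal R$ is unusually dense could reduce the required signal. Finally, we analyze the minimizer of (1), not the cost of computing it, and we report no experiments.

# Appendix

## A1 Extended Related Work

### A1.1 Graph Diffusion and Flow Methods

The counterpart of (2) in Yang and Fountoulakis (2023, Theorem 3.4) needs $d_*=O(\log n)$ and at least $\hat\mu^2/\hat\sigma^2=\omega(\log n\log r)$. Back de Luca et al. (2024) bound the F1 score of diffusion guided by noisy binary labels. Satayeva et al. (2026) prove exact recovery for $\ell_1$ diffusion under a deterministic separation condition. All of these results start from seeds inside the target.

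### A1.2 Cluster Detection and Feature Matching

Arias-Castro et al. (2011) and Arias-Castro and Grimmett (2013) test for an anomalous cluster from scalar observations. The constant in case (i) of Theorem 8 is the familiar scan-statistic constant of that literature. Krishnamurthy (2015) gives nearly matching recovery bounds for any finite family of *known* Gaussian means, using maximum likelihood. Without a graph, the rate $\log n+\sqrt{d\log n}$ appears in feature matching (Collier and Dalalyan, 2016; see also Galstyan et al., 2022).

### A1.3 Positioning

Our setting combines connectivity, unknown vector means, and a single noisy query. To our knowledge, the rate in Corollary 7 and the thresholds (ii) and (iii) are new.

Several tools are borrowed. The proof of (2) follows the outflow argument of Yang and Fountoulakis and of Zhou et al. The random-sign prior is Ingster's (Ingster and Suslina, 2003), and Lemma 11 is a standard change of measure. Lemma 13 combines the interpolation of Kahane (1985) with the game-solving method of Freund and Schapire (1999). Its comparison step is a Gaussian form of Kneser–Poulsen monotonicity (Csikós, 1998). Its offsets resemble the hubness corrections used in embedding retrieval (Conneau et al., 2018).

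## A2 Proof of Main Results

Rescale so that $\hat\sigma=1$. Put $g_v=\mu_v-\mu_q$ and $m_0=2\mathbb E\|z_q\|^2$. Let $z$ be a noise vector or the difference of two distinct noise vectors. For fixed $g$ and $t>0$, the Hoeffding and Bernstein inequalities (Vershynin, 2018, Theorems 2.6.3 and 2.8.1) give
$$\mathbb P\big(|\langle g,z\rangle|>C_0\|g\|\sqrt t\big)\le2e^{-t},\qquad \mathbb P\big(\big|\|z\|^2-\mathbb E\|z\|^2\big|>C_0\psi(t)\big)\le2e^{-t}.\tag{5}$$
The second bound uses $\sum_\ell\sigma_\ell^4\le d_*$.

### A2.1 Proof of Lemma 2

**Weights.** By (5), with probability at least $1-4\bar r^2e^{-t}$, all distinct $a,a'\in\mathcal R\cup\partial\mathcal R\cup\{q\}$ satisfy
$$\big|\|e_a-e_{a'}\|^2-m_0-\|\mu_a-\mu_{a'}\|^2\big|\le2C_0\|\mu_a-\mu_{a'}\|\sqrt t+C_0\psi(t)+2\nu.\tag{6}$$
Take $t=\log(8\bar r^2/\delta)$. The hypothesis gives $2C_0\sqrt t\le\hat\mu/2$ and $C_0\psi(t)+2\nu\le\hat\mu^2/16$. Hence squared distances within $\mathcal R\cup\{q\}$ differ from $m_0$ by at most $\hat\mu^2/16$. Squared distances from $\mathcal R\cup\{q\}$ to $\partial\mathcal R$ are at least $m_0+\hat\mu^2/2-\hat\mu^2/16$.

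Edges inside $\mathcal R$ therefore have weight at least $w_0=\exp(-(\gamma_1+2\gamma_2)(m_0+\hat\mu^2/16))$. Edges leaving $\mathcal R$ have weight at most
$$w_0\exp\big((\gamma_1+2\gamma_2)\hat\mu^2/8-\Gamma\hat\mu^2/2\big)\le w_0e^{-\Gamma\hat\mu^2/4}.$$

**Potentials.** Write $x=x^*$ and $m=\Delta-\mathbf Lx$. Optimality gives $m\le T$, with equality on $\operatorname{supp}(x)$. Where $x_v=0$ we have $m_v\ge0$ directly. Thus $m\ge0$ everywhere, and $\sum_vm_v=A$.

Consider an edge with $x_u>x_v$, and let $U=\{a:x_a\ge x_u\}$. Every edge leaving $U$ carries nonnegative outward flow, and the total is $\sum_{a\in U}(\Delta_a-m_a)\le A$. Hence $\bar w_{uv}(x_u-x_v)\le A$. Since $\mathcal R$ is connected, $\max_{\mathcal R}x-\min_{\mathcal R}x\le(r-1)A/w_0$. At most $\bar r^2$ edges leave $\mathcal R$, so
$$\Phi:=\Big(\max_{\mathcal R}x-\min_{\mathcal R}x\Big)\sum_{uv\in\mathcal E:\,u\in\mathcal R,\,v\notin\mathcal R}\bar w_{uv}<\bar r^3Ae^{-\Gamma\hat\mu^2/4}\le\beta T(\mathcal R).$$

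The net flow out of $\mathcal R$ is at least $A-T(\mathcal R)=\beta T(\mathcal R)$. If $\min_{\mathcal R}x=0$, this flow would be at most $\Phi$, a contradiction. So $\mathcal R\subseteq\operatorname{supp}(x)$, and $T(\operatorname{supp}(x))\le A$ completes (2).

For (3), let $v$ maximize $x$ outside $\mathcal R$, and suppose $x_v\ge\min_{\mathcal R}x>0$. Then
$$T_v=m_v=\sum_{u\sim v}\bar w_{uv}(x_u-x_v)\le\Phi,$$
because neighbors outside $\mathcal R$ contribute nonpositive terms. The second bandwidth condition gives $\Phi<T_v$, a contradiction. ∎

### A2.2 Proof of Theorem 3

The scores are dependent through $z_q$, so we condition on it. Put $Y_v=y_v-\|z_q\|^2-\mathbb E\|z_q\|^2$. Call $v$ *bad* if it is relevant with $Y_v>\hat\mu^2/4$, or irrelevant with $Y_v<\hat\mu^2/2$.

**Lemma 9.** *Let $t\ge1$ and $p=4e^{-t}$, and suppose $\hat\mu^2\ge C_1[\nu+\min\{d_*,\log n\}+\psi(t)]$. There is an event determined by $z_q$, of probability at least $1-p$, on which $|\|z_q\|^2-\mathbb E\|z_q\|^2|\le C_0\psi(t)$. Given any $z_q$ in this event, the nodes are bad independently, each with probability at most $p$.*

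*Proof.* By (5), with probability at least $1-p$, the stated norm bound holds and $|\langle g_v,z_q\rangle|\le C_0\|g_v\|\sqrt{t+\log n}$ for all $v$. Then $\|z_q\|^2=O(d_*+t)$. Taking the better of this inner-product bound and Cauchy–Schwarz gives
$$|\langle g_v,z_q\rangle|=O\big(\|g_v\|\sqrt{t+\min\{d_*,\log n\}}\big).$$
Given $z_q$, the variables
$$Y_v=\|g_v\|^2-2\langle g_v,z_q\rangle+2\langle g_v-z_q,z_v\rangle+\big(\|z_v\|^2-\mathbb E\|z_q\|^2\big)$$
are independent. Apply (5) to the last two terms and use $\|z_q\|\sqrt t=O(\psi(t))$. With conditional probability at least $1-p$,
$$\big|Y_v-\|g_v\|^2\big|\le O\big(\|g_v\|\sqrt{t+\min\{d_*,\log n\}}+\psi(t)\big)+\nu\le\tfrac14\|g_v\|\hat\mu+\tfrac14\hat\mu^2 .$$
Since $g_v=0$ or $\|g_v\|\ge\hat\mu$, such a node is not bad. ∎

**Lemma 10.** *Suppose that for some $\tau$ the set $U=\{v:y_v\le\tau\}$ contains $\mathcal R$, avoids $\partial\mathcal R$, and contains no connected $k$-set disjoint from $\mathcal R$. Then $\mathcal S\subseteq\mathcal R$.*

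*Proof.* Since $r\ge k$, Algorithm 1 stops before inserting any node outside $U$. Its output is connected and avoids $\partial\mathcal R$, so it lies inside $\mathcal R$ or is disjoint from $\mathcal R$. It contains a connected $k$-set, which rules out the second case. ∎

To prove the theorem, apply Lemma 9 with $t=\frac1k\log N_k+\log(32\bar r/\delta)$. Except with probability $p+\bar rp+N_kp^k\le3\delta/8$, no node of $\mathcal R\cup\partial\mathcal R$ is bad and no connected $k$-set is entirely bad. Lemma 10 then applies to $U=\{v:Y_v\le\hat\mu^2/4\}$. The event of Lemma 2 covers all source vectors in $\mathcal R$ simultaneously, so it covers the data-dependent seeds. ∎

### A2.3 Proofs of Propositions 4 and 5

**Lemma 11.** *Let $P_1,\dots,P_M$ have densities $L_j$ with respect to a probability measure $Q$. Let $E_1,\dots,E_M$ be events, at most $K$ of which occur at once. For every $t$,*
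$$\frac1M\sum_jP_j(E_j)\le\min\Big\{\Big(\frac KM\max_j\mathbb E_QL_j^2\Big)^{1/2},\ \ \max_jP_j(\log L_j>t)+\frac{Ke^t}M\Big\}.$$

*Proof.* The left side equals $\frac1M\sum_j\mathbb E_Q[L_j1_{E_j}]$, and $\sum_jQ(E_j)\le K$. Cauchy–Schwarz gives the first bound. Splitting at $L_j=e^t$ gives the second. ∎

**Proposition 4.** Fix $u\in\mathcal R$ and keep only the $M=n-r+1$ nodes of $\{u\}\cup(\mathcal V\setminus\mathcal R)$. This can only improve the rank of $u$. Under $P_j$ let node $j$ be the relevant one, and under $Q$ let none be relevant. Let $E_j$ be the event that $j$ is among the top $N$. By symmetry, $P_j(E_j)$ does not depend on $j$.

Under $P_j$ we have $\log L_j\sim N(\hat\mu^2/2,\hat\mu^2)$. Lemma 11 with $t=(1-\epsilon/2)\log n$ gives $P_j(E_j)\le n^{-\epsilon^2/16}+Nn^{1-\epsilon/2}/M$. A union bound over $u$ finishes the proof. ∎

**Proposition 5.** By (5), each $u\in\mathcal R$ has $y_u>\tau_j$ with probability at most $\delta/(8j)$. Use a union bound for $j=r$ and Markov's inequality for $j=1$. Except with probability $3\delta/8$, all of $\mathcal R$ has $y_u\le\tau_r$ and at least half has $y_u\le\tau_1$.

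Apply Lemma 9 with $t=4\log(64rD^2n^{1/r}/\delta)$. Except with probability $(1+rD)p\le\delta/8$, its event holds and $\partial\mathcal R$ has no bad node. On its event, the conditional probability that some connected set of size $j\ge r$ has at least $j/4$ bad nodes is at most
$$\sum_{j\ge r}nD^{2j}2^jp^{j/4}\le\sum_{j\ge1}(\delta/16)^j\le\delta/8 .$$

Exclude these failures. Irrelevant nodes that are not bad have $y_v\ge m_0-C_0\psi(t)+\hat\mu^2/2>\tau_{4r}$, so $\mathcal R$ is admissible. Now let $S$ be admissible with $|S|\ge r$. More than $|S|/4$ of its nodes have $y_v\le\tau_1$ and are not bad, so they are relevant. Hence $S$ meets $\mathcal R$ and $|S|<4r$. The size bound forces $S$ to avoid $\partial\mathcal R$, so $S=\mathcal R$. ∎

### A2.4 Proofs of Theorem 6 and Corollary 7

**Lemma 12.** *Let $\mathcal G$ be connected and $2\le r\le n/2$.*

*(a) Every connected $r$-set has at most $2b$ outside neighbors. There are at least $n/(3br)$ disjoint connected $r$-sets, which we call blocks.*

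*(b) Every connected set $U$ with $|U|<r$ has $|\partial U|\le3b$. In particular, $D\le3b$.*

*(c) Under the hypothesis of Corollary 7, $r\le31\ell b^2$.*

*Proof.* (a) Deleting either of two leaves of a spanning tree shows that a connected $r$-set is a union of two connected $(r-1)$-sets. This gives the first claim. Now take a maximal family of $M$ disjoint connected $r$-sets. Each remaining component has fewer than $r$ nodes and contains a neighbor of some member. Thus $n\le M(r+2br)\le3Mbr$.

(b) Take a spanning tree of $U$, attach each node of $\partial U$ directly to $U$, and extend to a spanning tree of $\mathcal G$. The subtrees rooted in $\partial U$ partition $\mathcal V\setminus U$. Delete the $\lfloor|\partial U|/2\rfloor$ smallest. The remainder is connected and has at least $n/2$ nodes, so it contains a connected $(r-1)$-set that includes $U$. All deleted roots are neighbors of this set. Hence $|\partial U|\le2b+1\le 3b$.

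(c) Let $J$ be the least radius at which the ball around a fixed node has at least $r$ nodes. Then $J<r$, and (b) gives $r\le1+3bJ$. Take a shortest path of length $J$ from that node. At least $\lfloor(J-1)/\ell\rfloor$ of its interior nodes have a neighbor off the path. A node off a shortest path is adjacent to at most three of its nodes. Applying (b) to the interior gives $\lfloor(J-1)/\ell\rfloor\le9b$. Thus $J\le10\ell b$, and the claim follows. ∎

**Theorem 6.** It suffices to bound the average success probability under a prior on instances. We treat the estimator's randomness as part of the data. Put $\kappa=\min\{d,\log(n/r)\}$.

*Case 1: $\kappa>4\psi(H)$.* Here $\mu^2\le\kappa/32$. By comparing volumes, the ball of radius $2\mu$ about the origin contains $2^d$ points $c_j$ at mutual distances at least $\mu$. Lemma 12(a) supplies at least $e^{\kappa-2H}\ge e^{\kappa/2}$ blocks, and $2^d\ge e^{\kappa/2}$ as well. Assign distinct points $c_j$ as means to $M\ge e^{\kappa/2}$ blocks, and give all other nodes a distant mean.

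Under $P_j$, block $j$ is relevant and $\mu_q=c_j$. Under $Q$, the node means are the same and $\mu_q=0$. Then $\mathbb E_QL_j^2=e^{\|c_j\|^2}\le e^{\kappa/8}$. An output succeeds for at most two blocks. Lemma 11 bounds the success probability by $(2e^{-3\kappa/8})^{1/2}\le1/4$.

*Setup for the other cases.* Now $\kappa\le4\psi(H)$, so $\mu^2\le\frac14\max\{H,\sqrt{dH}\}$ and
$$h:=\min\{\mu^2,\mu^4/d\}\le H/4 .$$
Let $\mu_q=0$. Give the irrelevant nodes independent means, uniform on $\{\pm a\}^d$ with $a=\mu/\sqrt d$. Let $P_0$ and $Q_0$ be the laws of a relevant and an irrelevant embedding. Their density ratio is $L(x)=\prod_\ell e^{a^2/2}/\cosh(ax_\ell)$, and
$$\mathbb E_{Q_0}L^{-1}=\cosh(a^2)^d\le e^h,\qquad \mathbb E_{P_0}L=\mathbb E_{Q_0}L^2\le e^{d\min\{a^2/2,\,3a^4/4\}}\le e^h.\tag{7}$$
The second estimate uses $1/\cosh u\le\min\{1,\,1-u^2/2+u^4/4\}$.

*Case 2: $H=\frac1r\log N_r$.* Let $\mathcal R$ be uniform over connected $r$-sets. Under $Q$, give every node the law $Q_0$. An output succeeds for at most $4^r$ sets. By Lemma 11 and (7), the success probability is at most $(4e^{h-H})^{r/2}\le1/4$.

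*Case 3: $H=\log b$.* Take a connected $(r-1)$-set $S$ with $|\partial S|=b$. A walk around a spanning tree of $S$ has $2r-3$ entries. Cut it into four consecutive pieces with at most $r/2$ entries each. One piece is adjacent to every node of some set $B\subseteq\partial S$ with $|B|\ge b/4$.

Let $s=\lfloor\min\{r/2,b/8\}\rfloor\ge1$, so that $\beta r\le4s$. Enlarge that piece within $S$ to a connected set $S_0$ of size $r-s$. Let $\mathcal R=S_0\cup I$, where $I$ is a uniform $s$-subset of $B$. The posterior is $\pi(I)\propto\prod_{u\in I}L(e_u)$. Define
$$Z(I)=\sum_{u\in I}L(e_u)^{-1}\sum_{v\in B\setminus\hat{\mathcal R}}L(e_v).$$

Fix the data, and consider the sets $I$ for which $\hat{\mathcal R}$ succeeds. If there is one, then $|\hat{\mathcal R}\cap B|\le s+\beta r\le5s$. Exchanging $u\in I$ for $v\in B\setminus\hat{\mathcal R}$ gives a set $I'$ with $\pi(I')=\pi(I)L(e_v)/L(e_u)$. Each $I'$ arises at most $5s$ times, because $v$ is its only element outside $\hat{\mathcal R}$ and $u\in\hat{\mathcal R}\cap B$. Summing over exchanges and averaging over the data gives
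$$\mathbb E[Z(I)1_{\rm success}]\le5s .$$

By (7) and Markov's inequality, each $u\in I$ has $L(e_u)>40e^h$ with probability at most $1/40$. Likewise, each $v\in B\setminus I$ has $L(e_v)^{-1}>40e^h$ with probability at most $1/40$. With probability at least $0.9$, at most half of each set is exceptional in this sense.

On that event, success leaves at least $b/16-\beta r\ge b/32$ unexceptional nodes in $B\setminus\hat{\mathcal R}$. Hence $Z(I)\ge\frac s2\cdot\frac b{32}\cdot\frac{e^{-2h}}{1600}$. It follows that
$$\mathbb P(\text{success})\le0.1+512000\,e^{2h}/b\le0.1+512000\,e^{-H/2}\le1/4 .\qquad∎$$

**Corollary 7.** Theorem 3 with $k=r$ gives the upper bound. Lemma 12 gives $n\le3brN_r$, $D\le3b$, and $r\le31\ell b^2$, so $\Lambda=O(H+\log(2\ell))$. Since $\Lambda\ge\log\log n$, for large $n$ we have $H\ge C$ and $H=\Omega(\Lambda)$. Finally, $\min\{d,\log n\}\le\kappa+\Lambda$. Theorem 6 with $\beta=0$ now gives the lower bound. ∎

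### A2.5 Proof of Theorem 8(a)

The hypothesis gives $\lambda=\log n/r\to\infty$, $\log\bar r=o(\lambda)$, and $N_r\le n^{1+o(1)}$. A noncentral variable $X\sim\chi^2_m(\vartheta)$ is stochastically increasing in $\vartheta$. By Birgé (2001, Lemma 8.1), for $t>0$ each of the events
$$X\le m+\vartheta-2\sqrt{(m+2\vartheta)t},\qquad X\ge m+\vartheta+2\sqrt{(m+2\vartheta)t}+2t\tag{8}$$
has probability at most $e^{-t}$.

In cases (i) and (iii) we find a level $\tau$, depending only on $z_q$, with two properties:

- W.h.p., all relevant nodes have $y_u\le\tau$.
- W.h.p. over $z_q$, each irrelevant node has $y_v\le\tau$ with conditional probability at most $p=e^{-(1+\epsilon/4)\lambda}$.

Since $\bar rp+N_rp^r\to0$, conditional independence and Lemma 10 then give $\mathcal S=\mathcal R$.

**Case (i).** As $d+\log r=o(\lambda)$, there is $\zeta=o(\sqrt\lambda)$ such that w.h.p. $\|z_a\|\le\zeta$ for all $a\in\mathcal R\cup\{q\}$. Take $\tau=4\zeta^2$. If an irrelevant node has $y_v\le\tau$, then $\langle z_v,g_v\rangle/\|g_v\|\le-(\hat\mu-3\zeta)$. This has probability at most $e^{-(\hat\mu-3\zeta)^2/2}\le p$.

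**Case (iii).** Here $\mu_*^2=\omega(\log n)$ and $\mu_*^2=o(d)$. Given $z_q$, we have $y_v\sim\chi^2_d(\|g_v-z_q\|^2)$. W.h.p., $\vartheta_0:=\|z_q\|^2=(1+o(1))d$ and $\langle g_v,z_q\rangle\le2\|g_v\|\sqrt{\log n}$ for all $v$. Every irrelevant node then has noncentrality at least $\vartheta_1=\vartheta_0+(1+\epsilon/2)\mu_*^2$.

Take $\tau=d+\vartheta_0+\epsilon\mu_*^2/4$. By (8), a relevant node exceeds $\tau$ with probability $e^{-\Omega(\epsilon^2\lambda)}=o(1/r)$. An irrelevant node has $y_v\le\tau$ with probability at most
$$\exp\Big(-\frac{(1+\epsilon/4)^2\,12d\lambda}{4(d+2\vartheta_1)}\Big)\le p,$$
because $d+2\vartheta_1=(3+o(1))d$.

**Case (ii).** A union bound over pairwise comparisons with the query would require squared separation $8\log n$. The next lemma saves the factor of two.

**Lemma 13.** *Let $c_1,\dots,c_M$, with $M\le n$, have mutual squared distances at least $4(1+\epsilon/2)\log n$. Put $\alpha=\sqrt{(1+\epsilon/4)/(1+\epsilon/2)}<1$. A randomized polynomial-time procedure computes offsets $\theta_j$ with the following property. For each $J$ and an independent $z\sim N(0,I_d)$, w.h.p.*
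$$\alpha\|c_j-c_J\|^2-2\langle c_j-c_J,z\rangle+\theta_j-\theta_J\ge0\quad\text{for all }j.\tag{9}$$

*Proof.* Put $a_j=\alpha c_j$ and $s^2=2(1+\epsilon/4)\log n$, so that $\|a_i-a_j\|^2\ge2s^2$ for $i\ne j$. For a positive prior $\pi$, let $\mathrm{MAP}_\pi$ be the Bayes rule for guessing $j$ from a sample of $N(a_j,I)$. Its success probability under $\pi$ is
$$V(K)=\mathbb E\max_jW_j,\qquad W_j=\pi_je^{X_j-K_{jj}/2},\qquad X\sim N(0,K),$$
where $K$ is the Gram matrix of the $a_j$.

We claim that $V(K)\ge V(s^2I)$. Interpolate the covariance along $s^2I+t\dot K$ for $t\in[0,1]$, where $\dot K=K-s^2I$. Let $F(w)=\|w\|_p$ with $p\ge2$. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb EF(W)=\frac12\sum_{i,j}\dot K_{ij}\,\mathbb EB_{ij},\qquad B_{ij}=W_iW_j\,\partial_{ij}F(W),$$
since the first-derivative terms cancel against the normalization in $W_j$. The matrix $B$ has nonpositive off-diagonal entries. Its row sums vanish because $F$ is homogeneous of degree one. The derivative therefore equals
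$$-\frac14\sum_{i\ne j}\big(\|a_i-a_j\|^2-2s^2\big)\,\mathbb EB_{ij}\ge0 .$$
Letting $p\to\infty$ proves the claim.

The matrix $s^2I$ corresponds to orthogonal means of norm $s$. For these, choosing the largest coordinate succeeds w.h.p., because $s-\sqrt{2\log n}\to\infty$. Hence $\mathrm{MAP}_\pi$ has error $o(1)$ under $\pi$, uniformly in $\pi$ and in the points.

Now run $m=\lceil\log^2n\rceil$ rounds with step size $\xi=\sqrt{8\log n/m}$. In round $i$, set $\pi_j^i\propto\exp(\xi\sum_{i'<i}f_j^{i'})$. Let $f^i_j$ indicate that $\mathrm{MAP}_{\pi^i}$ errs on a fresh simulated sample from $N(a_j,I)$. The exponential-weights regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives, for every $J$,
$$\sum_if_J^i\le\sum_i\langle\pi^i,f^i\rangle+\sqrt{m\log n/2}.$$
Take expectations and divide by $m$. For a uniformly random round $i$, the rule $\mathrm{MAP}_{\pi^i}$ errs on $a_J+z$ with probability $o(1)$. Output $\theta_j=-(2/\alpha)\log\pi_j^i$. Expanding the squares shows that (9) holds whenever this rule is correct. ∎

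We now analyze Algorithm 2. In this range $r\to\infty$, $\psi(\lambda)=o(\eta)$, $d/r=o(\eta)$, and $\eta=o(\log n)$. By (6) with $t=\lambda$, w.h.p. $\mathcal R$ is a component in Step 1.

For a connected $r$-set $S$, write $\bar\mu_S$ and $\bar z_S$ for the averages over $S$, and let $\omega_S=\frac1r\sum_{v\in S}\|\mu_v-\bar\mu_S\|^2$. Then
$$\sum_{v\in S}\|e_v-\bar e_S\|^2\sim\chi^2_{(r-1)d}(r\omega_S),\qquad r\|\bar z_S\|^2\sim\chi^2_d .$$
Apply (8) with $t=2\log n$, and take a union bound over all connected $r$-sets. W.h.p., $\mathcal R$ is a candidate, every candidate has $\omega_S\le2\eta$, and $\max_S\|\bar z_S\|^2=o(\log n)$.

Any other candidate $S$ is disjoint from $\mathcal R$, so
$$\|\bar\mu_S-\mu_q\|^2=\frac1r\sum_{v\in S}\|g_v\|^2-\omega_S\ge(4+4\epsilon-o(1))\log n .$$
The same lower bound follows for $\|\bar e_S-\bar e_{\mathcal R}\|^2$. Hence $\mathcal R$ survives Step 2.

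The surviving averages are independent of $z_q$ and satisfy the hypothesis of Lemma 13. Moreover, $e_q=\bar e_{\mathcal R}+z_q-\bar z_{\mathcal R}$. By (9) with $z=z_q$, w.h.p. the score of every other survivor $S$ exceeds that of $\mathcal R$ by at least
$$(1-\alpha)\|\bar e_S-\bar e_{\mathcal R}\|^2-2\|\bar e_S-\bar e_{\mathcal R}\|\,\|\bar z_{\mathcal R}\|>0 .\qquad∎$$

### A2.6 Proof of Theorem 8(b)

We may assume $\mu^2=(1-\epsilon)\mu_*^2$. There are $M=n^{1-o(1)}$ disjoint blocks, by Lemma 12(a) with $b\le rD$, or trivially if $r=1$. Under $P_j$, block $j$ is relevant. An output succeeds for at most $1+\beta$ blocks. By Lemma 11 with $t=(1-\epsilon/4)\log n$, it suffices to choose the means and a reference law $Q$ so that, under each $P_j$, w.h.p.
$$\hat\mu\ge\mu\qquad\text{and}\qquad\log L_j\le(1-\epsilon/2+o(1))\log n.\tag{10}$$

**Case (i).** Let $\mu_q=0$, and give all irrelevant nodes one common mean of norm $\mu$. Under $Q$, every node has that mean. Under $P_j$ we have $\log L_j\sim N(r\mu^2/2,r\mu^2)$ with $r\mu^2/2=(1-\epsilon)\log n$. This gives (10).

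**Case (ii).** Since $d=\omega(\log n)$, Hoeffding's inequality for random sign vectors yields $M$ unit vectors whose mutual inner products are uniformly $o(1)$. Scale them to points $c_j$ of squared norm $s^2=2(1-\epsilon/2)\log n$. For large $n$, their mutual distances exceed $\mu$.

Give each block $j$ the mean $c_j$, and give all other nodes a distant mean. Let $\mu_q=c_j$ under $P_j$ and $\mu_q=0$ under $Q$. Under $P_j$ we have $\log L_j\sim N(s^2/2,s^2)$, which gives (10).

**Case (iii).** Define $a$ by $3ad=(1-\epsilon/2)\mu_*^2$. Draw independent $N(0,aI_d)$ vectors $c_i$ for the blocks and $\xi_v$ for the nodes. Under $P_j$, assign the means as follows:

- The query and the nodes of block $j$ have mean $c_j$.
- A node $v$ of another block $i$ has mean $c_i+\xi_v$.
- Nodes outside the blocks have independent $N(0,2aI_d)$ means.

Every irrelevant node has $g_v\sim N(0,3aI_d)$. Since $d=\omega(\log n)$, (8) and a union bound give $\hat\mu\ge\mu$ w.h.p.

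Under $Q$, generate every block as an irrelevant one, and draw $e_q\sim N(0,(1+a)I_d)$ independently. The laws $P_j$ and $Q$ differ only in the conditional law of block $j$ given $e_q$. Its $d$ coordinate vectors in $\mathbb R^r$ are conditionally independent, with laws
$$N\Big(\frac{a\,e_{q\ell}}{1+a}\mathbf 1,\ \Sigma\Big)\ \text{under }P_j,\qquad N\big(0,(1+a)\Sigma\big)\ \text{under }Q,\qquad \Sigma=I_r+\frac a{1+a}\mathbf 1\mathbf 1^\top .$$

Multiply each coordinate vector by $\Sigma^{-1/2}$. Under $P_j$ the block becomes $u+W$, where $u$ is a function of $e_q$ and $W\sim N(0,I_{rd})$ is independent of $e_q$. Since $\Sigma\succeq I_r$, w.h.p.
$$\|u\|^2\le\frac{ra^2\|e_q\|^2}{(1+a)^2}\le(1+o(1))\,rda^2 .$$
Under $Q$ the block becomes $N(0,(1+a)I_{rd})$. Therefore
$$\log L_j=\frac{rd}2\Big[\log(1+a)-\frac a{1+a}\Big]+\frac{\|u\|^2}{2(1+a)}+\frac{2\langle u,W\rangle-a(\|W\|^2-rd)}{2(1+a)} .$$
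The bracket is at most $a^2/2$. The last term is $O(\sqrt{rda^2})$ in probability, and $rda^2\to\infty$. Hence w.h.p.
$$\log L_j\le\big(\tfrac34+o(1)\big)rda^2=\big((1-\epsilon/2)^2+o(1)\big)\log n ,$$
which gives (10). ∎
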